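# Eigenvalue Moduli and Singular Values of Long Products of Rectangular Random Matrices with Finite-Variance Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a product of $L$ independent rectangular matrices with dimensions between $N$ and $RN$, where $R$ is fixed and both $N$ and $L$ tend to infinity. The entries are normalized independent copies of a fixed real or complex random variable of mean zero and variance one. It may be discrete, and no higher moment is assumed.

We prove that the $L$-th roots of the $N$ largest singular values, and of the $N$ largest eigenvalue moduli when the product is square, follow the Gaussian radial law of Burda, Jarosz, Livan, Nowak and Swiech whenever $\log L=o(N^2)$. More generally, it suffices that $\kappa(L)=o(N^2)$, where $\kappa$ is defined explicitly from the concentration function of the entries. If a fixed positive proportion of the dimensions equals $N$, this condition is also necessary. In particular, for square factors and any entry law with an atom, such as random signs, the $L$-th roots of the eigenvalues obey the circular law if and only if $\log L=o(N^2)$. The arguments of the eigenvalues themselves are not considered.

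## 1. Introduction and the Main Results

### 1.1. Introduction

#### 1.1.1. Products of Rectangular Random Matrices

Fix a real or complex random variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$. We consider the product

$$P=A_1A_2\cdots A_L ,$$

where $A_l$ has size $N_l\times N_{l+1}$, all entries of all the matrices are independent, and those of $A_l$ are distributed as $\xi/(N_lN_{l+1})^{1/4}$. Our results concern the limit

$$N\to\infty,\qquad L=L(N)\to\infty,\qquad N\le N_l\le RN\quad(1\le l\le L+1), \tag{1}$$

with $R\ge1$ fixed. The dimensions are otherwise arbitrary. It is natural to take $N=\min_lN_l$, since this number bounds the rank of $P$.

Singular values are ordered as $s_1\ge s_2\ge\cdots$. When $N_{L+1}=N_1$, the eigenvalues of $P$ are ordered as $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

#### 1.1.2. Gaussian Factors

For complex Gaussian $\xi$ and fixed $L$, Burda, Jarosz, Livan, Nowak and Swiech [1] derived the equation

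$$\prod_{l=1}^L\Big(\frac{M_P(z,\bar z)}{R_l}+1\Big)=|z|^2,\qquad R_l=\frac{N_l}{N_{L+1}},$$

and a closely related equation for the singular values. Here $-M_P(z,\bar z)$ is the limiting fraction of eigenvalues of modulus larger than $|z|$. The equation therefore says that $|\lambda_k|^2\approx\prod_l(1-k/N_l)$. Equivalently, $L^{-1}\log|\lambda_{\lceil uN\rceil}|\approx g_N(u)$, where

$$g_N(u)=\frac1{2L}\sum_{l=1}^L\log\Big(1-\frac{uN}{N_l}\Big),\qquad 0\le u<1 .$$

We will often use the bounds

$$\frac1{2R}\le -g_N'(u)\le\frac1{2(1-u)} . \tag{2}$$

Qi and Zhao [2] extended the Gaussian eigenvalue law to arbitrary $L=L(N)$. Hanin and Paouris [3] treated the singular values of long products of square Gaussian matrices.

For growing $L$, the spectrum is conveniently described by the *root measure*

$$\mu_P=\frac1{NL}\sum_{j=1}^N\ \sum_{w^L=\lambda_j}\delta_w ,$$

with roots counted by multiplicity. For square factors, this is the empirical spectral measure of the block-cyclic linearization of $P$ used in [1].

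#### 1.1.3. Non-Gaussian Factors

For fixed $L$, universality is known under weak moment assumptions. See [4] for square factors and [5, 6] for rectangular ones.

The results known to us for unrestricted $L$ assume regularity of $\xi$. Write

$$Q(\delta)=\max_{w\in\mathbb C}\mathbb P(|\xi-w|\le\delta).$$

For square factors with bounded densities and a finite fourth moment, Hanin and Jiang [7] proved a quantitative law for the singular values, and Han [8] proved the circular law for $\mu_P$. Han and Song [9] recently treated general variance profiles, including the linearization of $P$, under finite variance and the Dini condition $\int_0^1Q(\delta)\,d\delta/\delta<\infty$. All these assumptions exclude atoms.

Some restriction is unavoidable. As observed in [7], if $\xi$ has an atom, the rank of $P$ can fall to one when $L$ is exponential in $N^2$. However, singular factors appear much earlier: a sign matrix is singular with probability at least $2^{-N}$. Any argument that needs all the factors to be invertible therefore stops at $\log L=O(N)$. In the related block-band model, Han's theorem for discrete subgaussian entries [10] likewise requires the number of blocks to be subexponential in the block size.

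### 1.2. The Main Results

#### 1.2.1. The Aim of the Paper

We ask, for every law $\xi$, how many factors can be multiplied before the Gaussian prediction fails. The answer is expressed through

$$\kappa(L)=\sup_{1\le T\le L}\frac{\log T}{\log\big(1/Q(e^{-T})\big)} . \tag{3}$$

Since $\xi$ has variance one, $q:=Q(1/e)<1$. Hence $\kappa(L)\le\log L/\log(1/q)$ for every $\xi$.

#### 1.2.2. The Main Results of the Paper

**Theorem 1 (universality).** *Assume (1). Let $u_*\in(0,1)$, and suppose that*

$$\kappa(L)\le\frac{(1-u_*)^2}{600}\,N^2\quad\text{for all large }N. \tag{4}$$

*Then, for every $u\in(0,u_*)$, in probability,*

$$\frac1L\log s_{\lceil uN\rceil}(P)-g_N(u)\to0 , \tag{5}$$

*and, if $N_{L+1}=N_1$,*

$$\frac1L\log|\lambda_{\lceil uN\rceil}(P)|-g_N(u)\to0 . \tag{6}$$

*In particular, these conclusions hold for all $u\in(0,1)$ if $\kappa(L)=o(N^2)$.*

**Theorem 2 (collapse).** *Assume (1), and fix $\theta,\tau\in(0,1]$. Suppose that, along a sequence of values of $N$, at least $\theta L$ of the dimensions $N_1,\dots,N_L$ equal $N$, and $\kappa(L)>\tau N^2$. Then, along that sequence and for every $u\in(1-\tau/(4R),1)$,*

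$$s_{\lceil uN\rceil}(P)^{1/L}\to0\quad\text{in probability.}$$

*The same holds for $|\lambda_{\lceil uN\rceil}(P)|^{1/L}$ if $N_{L+1}=N_1$.*

Thus $\kappa(L)=o(N^2)$ is necessary and sufficient whenever a fixed positive proportion of the dimensions equals $N$. For square factors this reads as follows.

**Corollary 3.** *Let all factors be $N\times N$, and let $N,L\to\infty$. The following are equivalent, with weak convergence in probability in (ii) and (iii).*

*(i) $\kappa(L)=o(N^2)$.*

*(ii) $\mu_P$ converges to the uniform law on the unit disk.*

*(iii) The empirical law of the numbers $s_j(P)^{2/L}$ converges to the uniform law on $[0,1]$.*

Condition (i) is easy to evaluate.

- It holds for **every** $\xi$ when $\log L=o(N^2)$.
- If $\xi$ has an atom of mass $p$, then $\kappa(L)\ge\log L/\log(1/p)$. So (i) is **equivalent** to $\log L=o(N^2)$.
- If $\xi$ has no atoms, then $Q(\delta)\to0$ as $\delta\to0$, and $\kappa(L)=o(\log L)$. So (i) holds when $\log L=O(N^2)$.
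- If $Q(e^{-T})=O(T^{-a})$ for some $a>0$, then $\kappa$ is bounded, and (i) holds for all $L$. The Dini condition implies this bound with $a=1$, by monotonicity of $Q$. This case therefore includes all the entry laws in the results of [7, 8, 9] described above.

#### 1.2.3. The Plan of the Paper

Section 2 proves (5). As in [3, 7], we follow the volume of a subspace along the product. The main new step is Proposition 6, which shows that this subspace survives far beyond the appearance of singular factors. It uses blocks with a singular value gap to produce transversality. That device is familiar in fixed dimension from Guivarc'h's work on stationary measures [11] and from the pivoting technique of Gouëzel [12] and Péneau [13].

Section 3 deduces (6). Using one factor to compare a shifted determinant with the singular values of the remaining product follows Han [8]. Here the comparison is proved without a density, and with an error of order $N$.

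Section 4 proves Theorem 2 and Corollary 3, and Section 5 concludes. The Appendix states the results we quote and proves the estimates for a single factor.

Throughout, $N$ is large. Constants $c,C>0$ may depend on $\xi$, $R$ and fixed parameters such as $u$ and $u_*$. Estimates are uniform in the dimensions and in deterministic subspaces. All choices of bases and subspaces are made by fixed measurable rules. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote orders in probability.

## 2. The Singular Values of a Long Product

### 2.1. Derivation

#### 2.1.1. A Single Factor

A *factor* is an $m\times n$ matrix $X$, with $N\le m,n\le RN$, whose entries are independent copies of $\xi/(mn)^{1/4}$, or the complex conjugate of such a matrix. Transposes and adjoints of factors are factors. By Markov's inequality,

$$\mathbb P(\|X\|_{\rm HS}>y)\le RN/y^2 . \tag{7}$$

We write $\Pi_U$ for the orthogonal projection onto $U$. The volume, $\operatorname{vol}$, of a linear map on a $k$-dimensional space is the product of its $k$ singular values. The next two lemmas are proved in the Appendix.

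**Lemma 4.** *Let $X$ be an $m\times n$ factor, $U\subset\mathbb C^n$ a subspace of dimension $k\le N$, and $\Pi$ an orthogonal projection on $\mathbb C^m$ of rank at least $k+d$. Let $\delta>0$. There is a random subspace $U'\subset U$ such that $\|\Pi Xv\|\ge\delta N^{-3}\|v\|$ for all $v\in U'$, and*

$$\mathbb P(\dim U-\dim U'\ge j)\le\big(NQ(\delta)^d\big)^j,\qquad j=0,1,2,\dots$$

In particular, if $d\ge cN$, the choice $\delta=1/e$ gives, with probability $1-o(1)$,

$$\|\Pi Xv\|\ge N^{-4}\|v\|\quad\text{for all }v\in U. \tag{8}$$

**Lemma 5.** *Fix $u\in(0,1)$ and put $k=\lceil uN\rceil$. For an $m\times n$ factor $X$ and a $k$-dimensional subspace $V\subset\mathbb C^n$, let*

$$h=\frac12\sum_{j=0}^{k-1}\log\frac{m-j}{\sqrt{mn}},\qquad D=\big(h-\log\operatorname{vol}(X|_V)\big)_+\in[0,\infty].$$

*Then $\mathbb P(D>CN)\le e^{-N^c}$ and $\mathbb E\min(D,CN)=o(N)$.*

#### 2.1.2. The Reduction to Volumes

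Put $X_t=A_t^{\mathsf T}$, so that $P^{\mathsf T}=X_L\cdots X_1$. Fix $u\in(0,u_*)$, put $k=\lceil uN\rceil$, and fix a $k$-dimensional subspace $V_0\subset\mathbb C^{N_1}$.

Define $V_t=X_tV_{t-1}$ if this space has dimension $k$. Otherwise *reset* $V_t$ to be the span of the first $k$ coordinate vectors. Let $h_t$ and $D_t$ be the quantities of Lemma 5 for $(X_t,V_{t-1})$. The lemma applies because $V_{t-1}$ is independent of $X_t$. A reset occurs at time $t$ exactly when $D_t=\infty$.

The terms $\log(N_{t+1}/N_t)$ telescope, and a Riemann sum gives

$$\sum_{t=1}^Lh_t=LN\int_0^ug_N(v)\,dv+o(LN).$$

Distinct $k\times k$ minors of a factor are orthogonal in $L^2$, and each has second moment $k!\,(mn)^{-k/2}$. Hence $\mathbb E(\wedge^kX_t)^*(\wedge^kX_t)=e^{2h_t}I$, and

$$\mathbb E\|\wedge^kP\|_{\rm HS}^2=\binom{N_1}{k}\exp\Big(2\sum_th_t\Big).$$

Consequently, with probability $1-o(1)$,

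$$\sum_th_t-\sum_tD_t\ \le\ \sum_{j\le k}\log s_j(P)\ \le\ \sum_th_t+CN .$$

The upper bound is Markov's inequality. The lower bound follows by restricting $P^{\mathsf T}$ to $V_0$, and is trivial if a reset occurs. It therefore suffices to prove, for every $u\in(0,u_*)$, that

$$\sum_{t=1}^LD_t=o_{\mathbb P}(LN). \tag{9}$$

Indeed, (9) yields

$$\frac1{LN}\sum_{j\le\lceil uN\rceil}\log s_j(P)=\int_0^ug_N(v)\,dv+o_{\mathbb P}(1). \tag{10}$$

The number $\log s_{\lceil uN\rceil}$ lies between the averages of $\log s_j$ over the next $\varepsilon N$ indices and over the preceding $\varepsilon N$ indices. Applying (10) at $u$ and $u\pm\varepsilon$, using (2), and letting $\varepsilon\to0$ gives (5).

#### 2.1.3. Short Products

When $L=N$, Lemma 5 and a union bound show that all $D_t\le CN$ with probability $1-o(1)$. Markov's inequality then gives (9). So (5) holds for $L=N$ and all $u\in(0,1)$.

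Return to general $L$, and put

$$d=\lfloor(1-u_*)N/5\rfloor,\qquad\text{so that}\quad k+5d\le N .$$

Let $B$ be a product of $N$ consecutive matrices $X_t$. By the case just proved and (2), with probability $1-o(1)$,

$$s_{k+d}(B)\ge e^{-CN},\qquad s_{k+2d}(B)\le e^{-cN}s_{k+d}(B). \tag{11}$$

This estimate is uniform in the position of the block, because (5) was proved for an arbitrary sequence of dimension profiles.

#### 2.1.4. The Survival of the Subspace

Let $I_t$ be the event that no reset occurs before time $t$.

**Proposition 6.** *Under (4), for all large $N$ and all $N^2\le T\le t\le L$,*

$$\mathbb P\big(I_t\cap\{D_t>T^3\}\big)\le T^{-9}.$$

*Proof.* Put $J=\lceil\log T\rceil$ and $\ell=(N+2)J$. Then $\ell\le T/4$. We run a second, larger subspace backwards from time $t$ through the last $\ell$ factors, and find a time at which it detects every vector of the forward subspace.

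*Step 1: the backward subspace.* Fix $W_t\subset\mathbb C^{N_{t+1}}$ of dimension $k+4d$. For $s=t,t-1,\dots,t-\ell+1$, apply Lemma 4 to the factor $X_s^*$ with $U=W_s$, $\Pi=I$ and $\delta=e^{-T}$. Call the resulting subspace $W_s'$, and set $W_{s-1}=X_s^*W_s'$. Thus $W_s$ depends only on $X_{s+1},\dots,X_t$.

Every unit vector of $W_{s-1}$ has the form $X_s^*w$ with $w\in W_s$ and $\|w\|\le N^3e^T\le e^{2T}$. Hence

$$\|\Pi_{W_s}X_sv\|\ge e^{-2T}\|\Pi_{W_{s-1}}v\|\quad\text{for every }v. \tag{12}$$

There are at most $\ell^d$ ways to distribute $d$ lost dimensions among $\ell$ steps. By Lemma 4 and successive conditioning, the probability that at least $d$ dimensions are lost in total is at most

$$(\ell N)^d\,Q(e^{-T})^{d^2}.$$

We have $\ell N\le N^3\log T$ and $(\log T)^d\le d!\,T$, so $(\ell N)^d\le N^{4N}T$. By (3),

$$Q(e^{-T})^{d^2}\le q^{d^2/2}\,T^{-d^2/(2\kappa(L))}.$$

For large $N$ we have $d^2\ge(1-u_*)^2N^2/26$, so (4) gives $d^2/(2\kappa(L))\ge11$. Also $N^{4N}q^{d^2/2}\le1$. Therefore, except with probability $T^{-10}$,

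$$\dim W_s\ge k+3d\qquad(t-\ell\le s\le t). \tag{13}$$

By (7), except with probability $T^{-10}$,

$$\|X_s\|\le e^T\qquad(t-\ell<s\le t). \tag{14}$$

*Step 2: a window that is good in both directions.* Divide $(t-\ell,t]$ into $J$ windows $(a,b]$ of length $N+2$. Write the product over one window as $YBX$, where

$$X=X_{a+1},\qquad B=X_{b-1}\cdots X_{a+2},\qquad Y=X_b .$$

Fix a singular value decomposition of $B$. Let $E$ be the span of its first $k+d$ right singular vectors, and $F$ the span of its first $k+2d$ left singular vectors.

Call the window *forward-good* if (11) holds, $\|X\|,\|Y\|\le N$, and

$$\|\Pi_EXv\|\ge N^{-4}\|v\|\quad\text{for all }v\in V_a .$$

This event depends only on $X_1,\dots,X_b$. Its conditional probability given $X_1,\dots,X_a$ is at least $1-\varepsilon_N$, for a deterministic sequence $\varepsilon_N\to0$. To see this, use (7) and (11), and apply (8) after conditioning on $B$ as well.

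Call the window *backward-good* if either $\dim W_b<k+3d$, or

$$\|\Pi_{W_b}Yy\|\ge N^{-4}\|y\|\quad\text{for all }y\in F .$$

This event depends only on $X_{a+1},\dots,X_t$. Its conditional probability given $X_{b+1},\dots,X_t$ is at least $1-\varepsilon_N$, again by (8) after conditioning on $B$.

Expose the windows in increasing order. The probability that at least half of them fail to be forward-good is at most

$$2^J\varepsilon_N^{J/2}\le e^{-10J}\le T^{-10}.$$

Exposing them in decreasing order gives the same bound for backward-good windows. Outside these two events, each kind of good window forms a strict majority, so some window is of both kinds. No independence between the two properties is needed.

*Step 3: transversality.* Except with probability $4T^{-10}\le T^{-9}$, such a window $(a,b]$ exists and (13) and (14) hold. Take a unit vector $v\in V_a$, and write $BXv=y_1+y_2$ with $y_1\in F$ and $y_2\perp F$. Then

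$$\|y_1\|\ge N^{-4}s_{k+d}(B),\qquad\|y_2\|\le Ns_{k+2d}(B).$$

By (11) and (13),

$$\|\Pi_{W_b}YBXv\|\ge N^{-8}s_{k+d}(B)-N^2s_{k+2d}(B)\ge e^{-T}.$$

Now (12) and (14) give

$$\|X_t\cdots X_{a+1}v\|\ge e^{-2T\ell-T},\qquad\|X_{t-1}\cdots X_{a+1}v\|\le e^{T\ell}.$$

On $I_t$ we have $V_{t-1}=X_{t-1}\cdots X_{a+1}V_a$. Hence the least singular value of $X_t|_{V_{t-1}}$ is at least $e^{-3T\ell-T}\ge e^{-T^2}$. It follows that $D_t\le CN+NT^2\le T^3$. $\square$

#### 2.1.5. Completion of the Proof of (5)

Put $b_t=\max(t,N^2)^3$. By Lemma 5 for $t\le N^2$, and Proposition 6 with $T=t$ for larger $t$,

$$\sum_{t\le L}\mathbb P\big(I_t\cap\{D_t>b_t\}\big)\le N^2e^{-N^c}+\sum_{t>N^2}t^{-9}=o(1).$$

Outside these events, induction on $t$ shows that no reset occurs and that every $D_t$ equals $\widehat D_t=D_t\mathbf 1_{I_t\cap\{D_t\le b_t\}}$. By Lemma 5 and Proposition 6 with $T=x^{1/3}$,

$$\mathbb E\widehat D_t\le\mathbb E\min(D_t,CN)+N^6e^{-N^c}+\int_{N^6}^{b_t}x^{-3}\,dx=o(N),$$

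uniformly in $t$. Markov's inequality proves (9), and with it (10) and (5). $\square$

### 2.2. Comments

The scale $N^2$ enters in Step 1. The backward subspace may lose dimensions, but each loss has probability at most $e^{-cN}$, and the argument tolerates a number of losses proportional to $N$. Singular factors are therefore harmless unless many defects occur within the same short stretch of the product.

## 3. The Eigenvalues of a Long Product

### 3.1. Derivation

#### 3.1.1. A Determinant Bound

The following estimate assumes no upper bound on $\|B\|$.

**Proposition 7.** *Fix $\varepsilon\in(0,1)$. Let $X$ be an $m\times n$ factor, and let $B$ be a deterministic $n\times m$ matrix with $s_{\lceil\varepsilon N\rceil}(B)\ge1$. Then, uniformly in $B$,*

$$\log|\det(I+XB)|\ge\sum_j\log_+s_j(B)-O_{\mathbb P}(N).$$

*Proof.* Let $\Gamma=\{(a,Ba):a\in\mathbb C^m\}\subset\mathbb C^{m+n}$. Define $\Phi:\Gamma\to\mathbb C^m$ by $\Phi(a,b)=a+Xb$. Then

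$$\operatorname{vol}\Phi=\frac{|\det(I+XB)|}{\det(I+B^*B)^{1/2}},$$

so it suffices to show that $\log\operatorname{vol}\Phi\ge-O_{\mathbb P}(N)$.

*Step 1: $s_{\min}(\Phi)\ge N^{-C}$ with probability $1-o(1)$.* Take a pivot basis $Z=\binom{Z_1}{Z_2}$ of the rescaled graph $\{(a,N^4Ba)\}$, as constructed in §A.2. Thus $m$ of its rows form an identity matrix, and $\|Z\|\le2RN$. Let $S_1$ and $S_2$ be the sets of these pivot rows in $Z_1$ and $Z_2$, and put $p=|S_2|=m-|S_1|$.

We claim that $p\ge\varepsilon N$. Otherwise, the span of the first $\lceil\varepsilon N\rceil$ right singular vectors of $B$ contains a unit vector $a$ such that $Ba$ vanishes on $S_2$. The pivot coordinates of $(a,N^4Ba)$ then have norm at most one. This gives $N^4\le N^4\|Ba\|\le2RN$, a contradiction.

In the basis $\binom{Z_1}{N^{-4}Z_2}$ of $\Gamma$, the map $\Phi$ has matrix $G=Z_1+N^{-4}XZ_2$. Let $X'$ be the $p\times p$ block of $X$ with rows outside $S_1$ and columns in $S_2$. Let $X''$ be $X$ with this block replaced by zero. Split the rows of $G$ into $S_1$ and its complement, and split the columns according to whether their pivots lie in $S_1$ or $S_2$. Then

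$$G=K+N^{-4}\begin{pmatrix}0&0\\0&X'\end{pmatrix},\qquad K=Z_1+N^{-4}X''Z_2 .$$

Condition on $X''$. By (7) we may assume $\|X''\|\le N$, so that $\|K_{11}-I\|\le1/2$ and $\|K\|\le CN$. The Schur complement of $K_{11}$ in $G$ is $N^{-4}X'$ plus a fixed matrix of norm at most $CN^2$.

Since $p\ge\varepsilon N$, the Tao–Vu bound (A2) shows that this Schur complement has an inverse of norm at most $N^C$, with probability $1-o(1)$. Block inversion gives a polynomial bound for $\|G^{-1}\|$. The claim follows from $s_{\min}(\Phi)\ge s_{\min}(G)/\|Z\|$.

*Step 2: an adaptive order of the rows.* Let $\phi_i(a,b)=a_i+(Xb)_i$. Reveal the rows of $X$ one at a time. At each stage let $H\subset\Gamma$ be the common kernel of the functionals already revealed.

By Gram–Schmidt, $\operatorname{vol}\Phi$ is the product of the successive norms $\|\phi_i|_H\|$, in any order of the rows. Each such norm is at least $s_{\min}(\Phi)$. We choose the next index $i$ as a function of the revealed rows, so the next row is always independent of them.

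Fix $0<\eta\le1/(4\sqrt R)$. We abandon the procedure if the revealed rows have total squared norm above $2RN$. By the law of large numbers this has probability $o(1)$.

Suppose that $r\ge N^{0.995}$ rows remain, and put $\gamma=\eta\sqrt{r/N}\le1/4$. Since $\dim H\ge r$, diagonalizing the form $\|b\|^2$ on $H$ gives a subspace $H'\subset H$ of dimension at least $r/2$ of one of two kinds.

*(a) $\|b\|\ge\gamma\|(a,b)\|$ on $H'$.* Reveal any remaining row $i$. On $H'$ the coordinate $a_i$ is a fixed linear function of $b$, and $b$ ranges over a space of dimension at least $r/2$. Hence

$$\|\phi_i|_H\|\ge\gamma\,(mn)^{-1/4}\|\Pi(x+w)\|,$$

where $x$ is the unnormalized row, $w$ is a fixed vector, and $\Pi$ is a fixed projection of rank at least $r/2$. By (16), this is at least $c\eta r/N$, except with probability $e^{-N^c}$.

*(b) $\|b\|\le\gamma\|(a,b)\|$ on $H'$.* Write an orthonormal basis of $H'$ as the columns of $\binom{\mathsf a}{\mathsf b}$. Then $\|\mathsf b\|\le\gamma$ and $\|\mathsf a\|_{\rm HS}^2\ge15r/32$. On the revealed rows we have $\mathsf a=-X\mathsf b$, so these rows contribute at most $2RN\gamma^2\le r/8$ to $\|\mathsf a\|_{\rm HS}^2$.

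Thus one of the $r$ remaining rows of $\mathsf a$, say row $i$, has norm at least $1/2$. Choose a unit vector $(a,b)\in H'$ with $|a_i|\ge1/2$, and then reveal row $i$ of $X$. By Chebyshev's inequality, $|(Xb)_i|\le1/4$ except with probability $16\gamma^2/N\le16R\eta^2/N$. When this bound holds, $\|\phi_i|_H\|\ge1/4$.

There are at most $RN$ stages. So, with probability at least $1-16R^2\eta^2-o(1)$, every stage with $r\ge N^{0.995}$ contributes at least $c\eta r/N$, where we take $c\le1/(4R)$. Step 1 bounds the remaining stages. Therefore

$$\operatorname{vol}\Phi\ge N^{-CN^{0.995}}\prod_{r=1}^m\frac{c\eta r}N\ge e^{-C_\eta N}.$$

Since $\eta$ can be arbitrarily small, the proposition follows. $\square$

#### 3.1.2. Completion of the Proof of (6)

Assume $N_{L+1}=N_1$, and define

$$\Psi(x)=\frac1N\sum_j\Big(\frac1L\log|\lambda_j|-x\Big)_+,\qquad \nu(x)=\frac1N\#\Big\{j:\frac1L\log|\lambda_j|>x\Big\}.$$

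We first show that, for every $u\in(0,u_*)$,

$$\Psi(g_N(u))=\int_0^u\big(g_N(v)-g_N(u)\big)\,dv+o_{\mathbb P}(1). \tag{15}$$

Put $x=g_N(u)$, $k=\lceil uN\rceil$ and $\sigma_j=L^{-1}\log s_j(P)$. Weyl's inequalities $\prod_{j\le r}|\lambda_j|\le\prod_{j\le r}s_j$ give

$$\Psi(x)\le\frac1N\sum_j(\sigma_j-x)_+\le\frac1N\sum_{j\le k}(\sigma_j-x)+R|\sigma_k-x| .$$

Together with (5) and (10), this is the upper bound in (15).

For the lower bound, write $P=A_1B$ with $B=A_2\cdots A_L$. The product $B$ satisfies the hypotheses of Section 2, and its function $g_N$ differs from that of $P$ by $O(1/L)$ on $[0,u_*]$. By (5) and (2), we have $s_{\lceil uN/2\rceil}(e^{-Lx}B)\ge1$ with probability $1-o(1)$.

Condition on $B$, and apply Proposition 7 to $A_1$ and $e^{-Lx}B$. Since $|1+\zeta|\le2\max(1,|\zeta|)$,

$$LN\Psi(x)\ge\log|\det(I+e^{-Lx}P)|-RN\log2\ge\sum_{j\le k}\log s_j(B)-kLx-O_{\mathbb P}(N).$$

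Dividing by $LN$ and applying (10) to $B$ completes the proof of (15).

Now take $0<u_1<u_2<u_*$ and $x_i=g_N(u_i)$. By (2), $x_1-x_2\ge(u_2-u_1)/(2R)$. Moreover,

$$\nu(x_1)\le\frac{\Psi(x_2)-\Psi(x_1)}{x_1-x_2}\le\nu(x_2).$$

By (15), the middle expression lies in $[u_1,u_2]$ up to $o_{\mathbb P}(1)$. As $u_1$ and $u_2$ are arbitrary, $\nu(g_N(u))\to u$ in probability for every $u\in(0,u_*)$. Applying this at $u\pm\varepsilon$ and using (2) proves (6). Theorem 1 follows. $\square$

### 3.2. Comments

The $L$-th roots of each eigenvalue are equally spaced on a circle. Suppose that $\kappa(L)=o(N^2)$ and $g_N\to g$ pointwise on $(0,1)$. Since $L\to\infty$, (6) shows that $\mu_P$ converges in probability to the law of $e^{g(U)+i\Theta}$. Here $U$ and $\Theta$ are independent and uniform on $(0,1)$ and $(0,2\pi)$.

For example, let $N_1=N_{L+1}=N$, and let all other dimensions equal $\lfloor RN\rfloor$. Then $e^{2g(u)}=1-u/R$, and the limit is uniform on the annulus $1-1/R\le|w|^2\le1$. This is the annulus found for Gaussian entries in [2, Example 2].

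## 4. The Collapse beyond the Threshold

### 4.1. Derivation

We prove Theorem 2 by a quantitative version of the rank observation in [7].

Since $\kappa(L)>\tau N^2$, there is $T\in[1,L]$ with $Q(e^{-T})^{\tau N^2}>1/T$. In particular, $T>q^{-\tau N^2}$. Choose $w$ attaining the maximum in $Q(e^{-T})$, and put

$$r=\lfloor\tau N/(4R)\rfloor,\qquad k=N-r .$$

Call $A_l$ *defective* if $N_l=N$ and all unnormalized entries in its first $2r$ rows lie within $e^{-T}$ of $w$. At most $\tau N^2/2$ entries are involved, so a factor with $N_l=N$ is defective with probability at least $T^{-1/2}$.

These events are independent, and $LT^{-1/2}\ge\sqrt L\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $\theta LT^{-1/2}/2$ defective factors.

A defective factor is within $Ne^{-T}\le e^{-T/2}$, in norm, of a matrix of rank at most $N-2r+1$. So at least $r-1$ of its first $k$ singular values are at most $e^{-T/2}$. Also, $\mathbb E\log_+\|A_l\|\le\frac12\log(1+RN)$ by Jensen's inequality. Submultiplicativity gives, with probability $1-o(1)$,

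$$\log\|\wedge^kP\|\le N\sum_l\log_+\|A_l\|-\frac\theta4(r-1)L\sqrt T\le LN\big(O_{\mathbb P}(\log N)-c\sqrt T\big).$$

Thus $(LN)^{-1}\log\|\wedge^kP\|\to-\infty$ in probability. Both $s_k^k$ and, when defined, $|\lambda_k|^k$ are at most $\|\wedge^kP\|$. Finally, $\lceil uN\rceil\ge k$ for large $N$ when $u>1-\tau/(4R)$. $\square$

### 4.2. Comments

Corollary 3 now follows. For square factors, $e^{2g_N(u)}=1-u$, so Theorem 1 and §3.2 show that (i) implies (ii) and (iii). If (i) fails, Theorem 2 applies along a subsequence. A positive fraction of the mass of each measure then moves to the origin, which rules out both (ii) and (iii).

The two theorems also give information at the threshold. Suppose that the factors are square and $\kappa(L)/N^2\to\tau\in(0,1/600)$. Then (5) and (6) hold for $u<1-\sqrt{600\tau}$ and fail for $u>1-\tau/4$. The constants have not been optimized.

## 5. Conclusions

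### 5.1. Summary

In the limit (1), the radial law of [1] holds on the scale of $L$-th roots for every entry law of mean zero and variance one, for up to $e^{o(N^2)}$ factors. When a fixed positive proportion of the dimensions equals $N$, the exact condition is $\kappa(L)=o(N^2)$, for eigenvalue moduli and singular values alike.

### 5.2. Open Questions

We have not determined the exact fraction of the spectrum that collapses when $\kappa(L)\asymp N^2$, and we have not treated unbounded ratios $N_l/N$.

We also make no claim about the arguments of the eigenvalues of $P$. They cannot be uniform under our assumptions alone: for real Gaussian factors with $L\asymp N$, the expected fraction of real eigenvalues stays positive [14].

## Appendix A. Estimates for a Single Factor

### A.1. Quoted Results

We use the following results. In each, $\xi$ is any fixed complex random variable of mean zero and variance one.

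**(A1)** (Tao and Vu [15, Proposition 5.1].) Let $x\in\mathbb C^n$ have independent coordinates distributed as $\xi$. Let $H$ be a deterministic subspace with $1\le\dim H\le n-n^{0.99}$. Then

$$\mathbb P\Big(\operatorname{dist}(x,H)\le\tfrac12\sqrt{n-\dim H}\Big)\le Ce^{-n^{0.01}}.$$

**(A2)** (Tao and Vu [16, Theorem 2.1].) Let $\Xi$ be a $p\times p$ matrix of independent copies of $\xi$. For every $C_1$ there is $C_2$ such that, for every deterministic $M$ with $\|M\|\le p^{C_1}$,

$$\mathbb P\big(s_{\min}(\Xi+M)\le p^{-C_2}\big)\le C_2/p .$$

**(A3)** (Silverstein [17].) Let $\Xi$ be an $m\times n$ matrix of independent copies of $\xi$, where $n/m$ tends to a positive finite limit. Let $S$ be deterministic and positive semidefinite, with a convergent empirical spectral law. Then the empirical spectral law of $m^{-1}S^{1/2}\Xi^*\Xi S^{1/2}$ converges almost surely to a deterministic law that depends only on these two limits.

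We use (A1) in the following form. If $N\le n\le RN$, $w\in\mathbb C^n$, and $\Pi$ is an orthogonal projection of rank $r\ge N^{0.995}/2$, then

$$\mathbb P\big(\|\Pi(x+w)\|\le\tfrac13\sqrt r\big)\le e^{-N^c}. \tag{16}$$

To obtain it, take $H$ of dimension $n-r+1$ containing $w$ and $\ker\Pi$.

### A.2. Pivot Bases

We recall the classical maximal-volume construction. Take a basis matrix of a $k$-dimensional subspace of $\mathbb C^n$. Choose a $k\times k$ submatrix whose determinant has the largest modulus, and multiply on the right by its inverse. The resulting basis matrix $Z$, which we call a *pivot basis*, equals the identity in $k$ *pivot rows*.

All $k\times k$ minors of $Z$ have modulus at most one. The same holds for every smaller minor: up to sign, it equals the $k\times k$ determinant obtained by appending the pivot rows of the unused columns. Consequently,

$$s_1(Z)\cdots s_r(Z)\le\|\wedge^rZ\|_{\rm HS}\le\binom nr\qquad(1\le r\le k). \tag{17}$$

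In particular, $\|Z\|\le n$.

Pivot bases also give a quantitative form of Odlyzko's observation [18]. For $x$ as in (A1), any $w$, and an orthogonal projection $\Pi$ of rank at least $d$,

$$\mathbb P\big(\|\Pi(x+w)\|\le\delta/\sqrt n\big)\le Q(\delta)^d . \tag{18}$$

Indeed, the columns $z_i$ of a pivot basis of the range of $\Pi$ have norm at most $\sqrt n$. The event in (18) thus implies $|z_i^*(x+w)|\le\delta$ for all $i$. After conditioning on the non-pivot coordinates of $x$, this confines each pivot coordinate to a fixed disk of radius $\delta$.

### A.3. Proof of Lemma 4

Let $Z$ be a pivot basis of $U$. Condition on the columns of $X$ whose indices are not pivot rows of $Z$. The columns of $XZ$ are then independent, each being a column of $X$ plus a fixed vector.

Let $y_1,\dots,y_k$ be the columns of $\Pi XZ$. As long as some remaining $y_i$ is within $\delta/(RN)$ of the span of the other remaining vectors, delete the first such vector.

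If at least $j$ vectors are deleted, there are distinct indices $i_1,\dots,i_j$ such that

$$\operatorname{dist}\big(y_{i_p},\operatorname{span}\{y_i:i\notin\{i_1,\dots,i_p\}\}\big)\le\delta/(RN)\qquad(1\le p\le j).$$

Fix these indices. Reveal all the other vectors first, and then reveal $y_{i_j},\dots,y_{i_1}$ in this order. Each distance is the norm of a projection of the new column, and this projection is already determined and has rank at least $d$. Since $\sqrt m\,(mn)^{1/4}\le RN$, (18) bounds each conditional probability by $Q(\delta)^d$. There are at most $N^j$ choices of indices, which gives the probability estimate.

Let $U'$ be the span of the columns of $Z$ with surviving indices. If $v=Z\alpha\in U'$, then

$$\|\Pi Xv\|\ge\frac{\delta}{RN}\max_i|\alpha_i|\ge\frac{\delta\|\alpha\|}{RN^{3/2}}\ge\frac{\delta\|v\|}{R^2N^{5/2}}\ge\delta N^{-3}\|v\|.\qquad\square$$

### A.4. Proof of Lemma 5

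Let $Z$ be a pivot basis of $V$, and condition as in §A.3. By (16) and a union bound, except with probability $e^{-N^c}$, every column of $XZ$ is at distance at least $c$ from the span of the others. Work on this event.

The negative second moment identity [15] states that the sum of the inverse squares of these distances equals $\sum_js_j(XZ)^{-2}$. This sum is therefore at most $CN$. By the arithmetic–geometric mean inequality, the product of the $r$ smallest singular values of $XZ$ is at least $(r/(CN))^{r/2}$.

Every $r$-dimensional subspace of $V$ has the form $ZH$. By (17),

$$\operatorname{vol}(X|_{ZH})=\frac{\operatorname{vol}(XZ|_H)}{\operatorname{vol}(Z|_H)}\ge\Big(\frac r{CN}\Big)^{r/2}\binom nr^{-1}\ge\Big(\frac r{C'N}\Big)^{3r/2}. \tag{19}$$

In particular, (19) bounds from below the product of the $r$ smallest singular values of $X|_V$, simultaneously for all $r\le k$. Taking $r=k$ and using $|h|\le CN$ proves the first assertion.

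For the second, it suffices to prove $D=o_{\mathbb P}(N)$ along any sequence of subspaces and dimensions for which $m/N$ and $n/N$ converge. Rescale $X$ so that its entries have variance $1/m$. This changes $h$ and the logarithm of the volume by the same amount.

Apply (A3) with $S=\Pi_V$, and compare with a coordinate projection of the same rank. The empirical law of the squared singular values of $X|_V$ converges to the Marchenko–Pastur law $\rho_y$, where $y=\lim k/m\in(0,1)$. This law has compact support in $(0,\infty)$, and

$$\int\log x\,d\rho_y(x)=\frac1y\int_0^y\log(1-t)\,dt=\lim\frac{2h}k .$$

Fix $a>0$ below the support of $\rho_y$. Only $o_{\mathbb P}(N)$ squared singular values lie below $a$. By (19), the sum of their logarithms is at least $-o_{\mathbb P}(N)$. By weak convergence, the logarithms of the others sum to at least $2h-o_{\mathbb P}(N)$. Hence $D=o_{\mathbb P}(N)$. $\square$
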